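# What does an arbitrary PAC-Bayes bound require of its prior?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Picard-Weibel, Clerico, Moscoviz and Guedj showed that divergence-based PAC-Bayes bounds can be tight only if the prior gives enough mass to predictors of low empirical risk. For bounded losses and i.i.d. data, we drop all assumptions on the functional form of the bound. We find a condition that is necessary and sufficient, up to polylogarithmic terms, for a guarantee that survives small perturbations of the prior law of the empirical risk. It involves only the ratio of the prior masses of two sublevel sets. In the large-sample limit, it gives the best achievable guarantee in closed form. For some priors this guarantee is $O(\log^2 n/n)$, while every divergence-based bound is at least $0.9$.

## 1 Introduction

A PAC-Bayes bound certifies the population risk of a randomised predictor from its training data and from a prior fixed in advance. Picard-Weibel et al. (2025) asked what the prior must satisfy for this certificate to reach a target $G$. They considered bounds built from the posterior's average empirical risk and an $f$-divergence to the prior. They proved that the minimum of such a bound is a function of the *risk prior*, the law of the empirical risk under the prior, and that this function respects the stochastic order. From this they derived necessary conditions on the quantiles of the risk prior. For Catoni's bound with $n$ observations, a mass of order $e^{-2nG^2}$ must lie on empirical risks of order $G$. They left open the requirements of tighter bounds, as well as sufficient conditions.

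Other bounds use the risk prior differently. Maurer (2025) controls the Gibbs algorithm through its distribution function. Building on Haussler et al. (1996), the shell bounds of Langford and McAllester (2004) group predictors by population risk and estimate the size of each group from the histogram of training errors. The localised bounds of Catoni (2007) replace the prior with a Gibbs measure whose effect is estimated from the data. The last two families lie outside the divergence-based class. To our knowledge, the best guarantee that a given risk prior supports, over all valid bounds, has not been determined.

We determine it for bounded losses and i.i.d. data. Let $F$ be the distribution function of the risk prior. Informally, the level $G$ can be certified if and only if
$$
\frac{F(r)}{F(x)}\gg \frac{e^{-n\,\mathrm{kl}(r,G)}}{e^{-n\,\mathrm{kl}(x,G)}}\qquad\text{for some } r\le x\le G .
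$$
Divergence-based bounds need the same inequality with both denominators replaced by $1$, and the comparison behind shell bounds is essentially the case $x=G$. Either restriction can cost a constant amount of risk, however large $n$ is. Sufficiency rests on a new exponential moment inequality for the prior conditioned on the data-dependent event that the empirical risk is at most $x$. For necessity, we show that a risk prior that fails the condition can be imitated by a problem in which no predictor has population risk below $G$.

**Structure.** Sections 2 and 3 fix the framework. Section 4 contains the main theorem and the two results behind it. Section 5 computes the optimal guarantee and compares it with divergence-based bounds. Section 6 discusses uninformed priors, and Section 7 lists the limitations. The longer proofs are in Appendix A.

## 2 Notation and setting

**Notation.** For a measure $\pi$, we write $\pi[f]$ for the integral of $f$ and $\pi^{\#f}$ for the push-forward by $f$. Let $\Pi$ be the set of probability measures on $[0,1]$, and put $F_\rho(y)=\rho([0,y])$ for $\rho\in\Pi$. We write $\rho\le_{\rm stoch}\rho'$ if $F_\rho\ge F_{\rho'}$ everywhere. Throughout, $n\ge16$, $\delta\in(0,1/2]$, and
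$$
\mathcal G=\Big\{\tfrac1n,\dots,\tfrac{n-1}n\Big\},\qquad \tau=850\,\log (n)\,\log(n^4/\delta).
$$

Let $\mathrm{kl}(y,p)=y\log\frac yp+(1-y)\log\frac{1-y}{1-p}$ and $\operatorname{logit}y=\log\frac y{1-y}$. For $p\in(0,1)$, set $\Phi_p(y)=n\,\mathrm{kl}(y,p)$. On $[0,p]$, this function is continuous, convex, and strictly decreasing to $0$, with
$$
\Phi_p(r)-\Phi_p(x)=n\int_r^x(\operatorname{logit}p-\operatorname{logit}y)\,\mathrm dy\qquad(0\le r\le x\le p). \tag{1}
$$
The difference (1) is non-decreasing in $p$, so it is at least $n\,\mathrm{kl}(r,x)\ge2n(x-r)^2$. If $p\in\mathcal G$ and $x-r\le1/n$, convexity and (1) give
$$
\Phi_p(r)-\Phi_p(x)\le\Phi_p(0)-\Phi_p(1/n)\le2\log n+1\le3\log n. \tag{2}
$$
Let $\beta_p$ be the law of $\mathrm{Bin}(n,p)/n$. We use the standard estimates (Cover and Thomas, 2006; Boucheron et al., 2013)
$$
\frac{e^{-\Phi_p(k/n)}}{n+1}\le F_{\beta_p}(k/n)\le e^{-\Phi_p(k/n)}\qquad\text{for integers }0\le k\le np. \tag{3}
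$$

**Setting.** A *problem* consists of a measurable predictor space $\Gamma$, a prior $\pi_{\rm p}$ on $\Gamma$, a data distribution on a measurable space $\mathcal Z$, and a jointly measurable loss $\ell:\Gamma\times\mathcal Z\to[0,1]$. The sample $s=(z_1,\dots,z_n)$ is i.i.d. The empirical and population risks are
$$
R(\gamma)=\frac1n\sum_{i=1}^n\ell(\gamma,z_i),\qquad \tilde R(\gamma)=\mathbb E\,\ell(\gamma,z_1).
$$
The risk prior is the random measure $\pi_{\rm p}^{\#R}\in\Pi$.

## 3 PAC-Bayes bounds of arbitrary form

**Definition 1.** A *PAC-Bayes bound* is a rule that assigns a value $B(\pi,\pi_{\rm p},R)\in(-\infty,\infty]$ to every posterior, prior and empirical risk function on every predictor space, and that is valid in the following sense. In every problem, there is an event of probability at least $1-\delta$ on which $\pi[\tilde R]\le B(\pi,\pi_{\rm p},R)$ for all posteriors $\pi$.

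The rule may depend on the whole function $R$ in any way. The guarantee that it promises at a risk prior $\rho$ is
$$
B^{\min}(\rho)=\sup\Big\{\inf_\pi B(\pi,\pi_{\rm p},R)\;:\;(\Gamma,\pi_{\rm p},R)\text{ with }\pi_{\rm p}^{\#R}=\rho\Big\}.
$$

We call $B$ *divergence-based* if it equals $b\big(\pi[R],\pi_{\rm p}[D(\mathrm d\pi/\mathrm d\pi_{\rm p})]\big)$ for $\pi\ll\pi_{\rm p}$ and $+\infty$ otherwise, where $D$ is convex and $b$ is non-decreasing in both arguments. For such $B$, Theorems 1 and 2 of Picard-Weibel et al. (2025) state that the infimum above depends only on $\rho$, and that $B^{\min}$ is non-decreasing for $\le_{\rm stoch}$. We assume neither property. Our lower bounds use only the following observation.

**Lemma 1.** *Consider a problem in which $\tilde R\ge G$ everywhere, and whose risk prior belongs to $\mathcal N\subseteq\Pi$ on an event of probability greater than $\delta$. Then every PAC-Bayes bound satisfies $B^{\min}(\rho)\ge G$ for some $\rho\in\mathcal N$.*

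*Proof.* The event meets the one in Definition 1. For a sample in both, $B(\pi,\pi_{\rm p},R)\ge\pi[\tilde R]\ge G$ for all $\pi$. ∎

## 4 Impact of the prior on arbitrary bounds

We first state the requirement on the prior (Section 4.1). We then build a bound for which it is enough (Section 4.2), and finally show that no bound can avoid it (Section 4.3).

### 4.1 Relative quantile requirements

**Definition 2.** For $G\in\mathcal G$, the *evidence* of $\rho\in\Pi$ at level $G$ is
$$
E_G(\rho)=\sup\Big\{\log\frac{F_\rho(r)}{F_\rho(x)}+\Phi_G(r)-\Phi_G(x)\;:\;0\le r\le x\le G,\ F_\rho(r)>0\Big\},
$$
with $E_G(\rho)=0$ if $F_\rho(G)=0$.

The evidence lies in $[0,\Phi_G(0)]$. It vanishes exactly when $F_\rho e^{\Phi_G}$ is non-decreasing on $[0,G]$. In the language of Shaked and Shanthikumar (2007), $\rho$ then dominates the law with distribution function $e^{-\Phi_G}$ on $[0,G]$ in the reversed hazard rate order.

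Since $B^{\min}$ is arbitrary, it might take an exceptional value at one precisely specified risk prior. As in local minimax theory, we therefore examine it on small neighbourhoods. For $t\ge0$ and $y\le G$, let $y^{+t}$ be the largest $y'\in[y,G]$ with $\Phi_G(y')\ge\Phi_G(y)-t$. For $y>G$, let $y^{+t}=y$. By the remark following (1),
$$
0\le y^{+t}-y\le\sqrt{t/(2n)}. \tag{4}
$$

**Definition 3.** The neighbourhood $\mathcal N_{G,t}(\rho)$ is the set of $\rho'\in\Pi$ such that, for all $y\in[0,1]$,
$$
F_\rho(y)\le e^tF_{\rho'}(y^{+t})\qquad\text{and}\qquad F_{\rho'}(y)\le e^tF_\rho(y^{+t}).
$$

These sets grow with $t$, and $\mathcal N_{G,0}(\rho)=\{\rho\}$. The relevant radii are polylogarithmic in $n$, whereas log-masses and evidence are typically of order $n$. The following is our main result.

**Theorem 1.** *There is a PAC-Bayes bound $B_\star$ such that the following hold for all $G\in\mathcal G$, $\rho\in\Pi$ and $t\ge0$.*

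1. *(Sufficiency.) If $E_G(\rho)\ge4t+\tau+\log n$, then $B_\star^{\min}\le G+1/n$ on $\mathcal N_{G,t}(\rho)$.*
2. *(Necessity.) If any PAC-Bayes bound $B$ satisfies $B^{\min}<G$ on $\mathcal N_{G,t}(\rho)$, then $E_G(\rho)>t-7\log n$.*

In particular, whenever some bound certifies less than $G$ on the neighbourhood of $\rho$ of radius $\tau+8\log n$, the single bound $B_\star$ certifies $G+1/n$ at $\rho$.

### 4.2 Certificates from conditioned priors

The usual PAC-Bayes argument controls an exponential moment under the prior. The next theorem, proved in Appendix A.1, does so under the prior conditioned on $\{R\le x\}$. The price of this data-dependent conditioning is $\Phi_G(x)$, however small the mass of the conditioning set.

**Theorem 2.** *In every problem, there is an event of probability at least $1-\delta$ on which, for all $G\in\mathcal G$ and all $x\in[0,G]$,*
$$
\pi_{\rm p}\Big[e^{\Phi_G(R)-\Phi_G(x)}\,\mathbf 1\{R\le x,\ \tilde R\ge G\}\Big]\le e^{\tau}\,\pi_{\rm p}\big(R\le x,\ \tilde R\ge G\big).
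$$

Thus, if poor predictors reach a low empirical risk, other poor predictors must fill the intermediate risk levels, with a mass that grows essentially as fast as a binomial tail. This holds whatever the dependence between the losses of different predictors.

If $\pi$ has a bounded density with respect to $\pi_{\rm p}$, define $B_\star(\pi,\pi_{\rm p},R)$ as the minimum of $1$ and
$$
\inf_{G\in\mathcal G,\ 0\le r\le x\le G}\Big\{G+\pi(R>r)+\Big\|\frac{\mathrm d\pi}{\mathrm d\pi_{\rm p}}\Big\|_\infty\pi_{\rm p}(R\le x)\,e^{\tau-\Phi_G(r)+\Phi_G(x)}\Big\}.
$$
Otherwise, set $B_\star(\pi,\pi_{\rm p},R)=1$.

**Corollary 1.** *$B_\star$ is a PAC-Bayes bound, and $B_\star^{\min}(\rho)\le G+e^{\tau-E_G(\rho)}$ for all $G\in\mathcal G$ and $\rho\in\Pi$.*

*Proof.* On the event of Theorem 2, for $r\le x\le G$,
$$
\pi_{\rm p}(R\le r,\ \tilde R\ge G)\le\pi_{\rm p}(R\le x)\,e^{\tau-\Phi_G(r)+\Phi_G(x)}.
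$$
Validity follows, because $\pi[\tilde R]\le G+\pi(R>r)+\pi(R\le r,\ \tilde R\ge G)$. The second claim is trivial if $F_\rho(G)=0$. Otherwise, take $\pi=\pi_{\rm p}(\,\cdot\mid R\le r)$, whose density is at most $1/F_\rho(r)$, and optimise over $r$ and $x$. ∎

### 4.3 Risk priors generated by poor predictors

The growth described by Theorem 2 is essentially the only constraint that poor predictors impose on the quantiles. Appendix A.2 proves this in the following form.

**Theorem 3.** *Let $G\in\mathcal G$, $\rho\in\Pi$ and $t=E_G(\rho)+7\log n$. There is a problem in which $\tilde R\ge G$ everywhere, and whose risk prior lies in $\mathcal N_{G,t}(\rho)$ with probability at least $1-1/n$.*

Since this problem contains no good predictor, the obstruction also applies to certificates that inspect the individual losses or the geometry of $\Gamma$.

*Proof of Theorem 1.* If $E_G(\rho)\le t-7\log n$, Theorem 3 and Lemma 1 give some $\rho'\in\mathcal N_{G,t}(\rho)$ with $B^{\min}(\rho')\ge G$. This proves necessity.

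By Corollary 1, sufficiency follows once we show that $E_G(\rho')\ge E_G(\rho)-4t$ for $\rho'\in\mathcal N_{G,t}(\rho)$. Take a pair $(r,x)$ whose value $v$ in Definition 2, for $\rho$, exceeds $4t$. Then $\Phi_G(r)-\Phi_G(x)\ge v>2t$. Hence there are $r\le r'\le x'\le x$ with
$$
\Phi_G(r')=\Phi_G(r)-t,\qquad \Phi_G(x')=\Phi_G(x)+t.
$$
As $r'=r^{+t}$ and $x=(x')^{+t}$, we have $F_{\rho'}(r')\ge e^{-t}F_\rho(r)>0$ and $F_{\rho'}(x')\le e^tF_\rho(x)$. The pair $(r',x')$ therefore has value at least $v-4t$ for $\rho'$. ∎

## 5 Optimal and divergence-based prior requirements

### 5.1 The optimal guarantee in closed form

The gap between the two parts of Theorem 1 disappears at the exponential scale. Call $S:[0,1]\to[-\infty,0]$ a *profile* if it is non-decreasing and right-continuous, with $S(1)=0$ and $r_0:=\inf\{y:S(y)>-\infty\}<1$. A sequence $(\rho_n)$ *has profile $S$* if $\frac1n\log F_{\rho_n}(y)\to S(y)$ at every $y\in(0,1)$ where $e^S$ is continuous. By monotonicity, $S$ has a finite derivative almost everywhere on $(r_0,1)$.

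**Theorem 4.** *Fix $\delta$ and a profile $S$, and let*
$$
G_\star(S)=\operatorname*{ess\,inf}_{y\in(r_0,1)}\ \frac{y\,e^{S'(y)}}{1-y+y\,e^{S'(y)}} .
$$

1. *For every sequence $(\rho_n)$ with profile $S$, we have $\limsup_n B_{\star}^{\min}(\rho_n)\le G_\star(S)$, where $B_\star$ is taken at sample size $n$.*
2. *For any PAC-Bayes bounds $B_n$, one for each sample size, there is a sequence $(\rho_n)$ with profile $S$ such that $\liminf_nB_n^{\min}(\rho_n)\ge G_\star(S)$.*

The proof is in Appendix A.3. For $\rho_n=\beta_p$, we have $S'(y)=\operatorname{logit}p-\operatorname{logit}y$ on $(0,p)$, and the formula returns $p$. In general, it involves only the slope of $S$. Multiplying the mass of every risk value below $1$ by $e^{-cn}$ leaves the optimal guarantee unchanged, for any $c>0$.

### 5.2 The cost of stochastic monotonicity

For comparison, we record what monotonicity entails. The elementary proof is in Appendix A.4.

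**Proposition 1.** *Every PAC-Bayes bound satisfies $B^{\min}(\beta_p)\ge p$ for $p\in(0,1)$. Suppose in addition that $B^{\min}$ is non-decreasing for $\le_{\rm stoch}$, and that $B^{\min}<G$ on $\mathcal N_{G,t}(\rho)$ with $G\in\mathcal G$ and $t\ge5\log n$. Then $F_\rho(r)>n^{-5}e^{t-\Phi_G(r)}$ for some $r\le G$.*

Conversely, Maurer (2004) shows that, with probability at least $1-\delta$, all posteriors satisfy
$$
n\,\mathrm{kl}(\pi[R],\pi[\tilde R])\le\mathrm{KL}(\pi,\pi_{\rm p})+\log(2\sqrt n/\delta).
$$
Applied to $\pi_{\rm p}(\,\cdot\mid R\le r)$, this certifies $G$ as soon as $F_\rho(r)\ge(2\sqrt n/\delta)e^{-\Phi_G(r)}$ for some $r\le G$. So the absolute mass $e^{-\Phi_G(r)}$ is the right requirement for the divergence-based class as a whole. It can be far stricter than the requirement of Theorem 1.

**Corollary 2.** *For $\theta\in(0,1)$, let $\rho_\theta$ be the law on $\{0,1/n,\dots,1\}$ with $F_{\rho_\theta}(k/n)=\theta^{n-k}$. Every divergence-based PAC-Bayes bound has $B^{\min}(\rho_\theta)\ge1-\theta$, whereas*
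$$
B_\star^{\min}(\rho_\theta)\le\frac{\tau+\log n}{\theta n}+\frac2n .
$$

*Proof.* A $\mathrm{Bin}(n,1-\theta)$ variable is at most $k$ when its first $n-k$ trials are zero. Hence $\beta_{1-\theta}\le_{\rm stoch}\rho_\theta$, and the first claim follows from Proposition 1 and monotonicity.

For the second, take $r=0$ and $x=\theta G$ in Definition 2. By (1),
$$
E_G(\rho_\theta)\ge nx\log\theta+n\int_0^x\log\frac Gy\,\mathrm dy=n\theta G .
$$
Apply Corollary 1 with $nG=\lceil(\tau+\log n)/\theta\rceil$. If this $G$ is at least $1$, the claim is trivial. ∎

Taking $\theta=0.1$ gives the separation stated in the abstract. The freedom to choose $x<G$ is essential here. For $x=G\le0.8$, convexity of $\Phi_G$ bounds the expression in Definition 2 by
$$
n(G-r)\big(\log 0.1+\mathrm{kl}(0,G)/G\big)\le0,
$$
so the shell comparison provides no evidence at all.

## 6 Implications for uninformed priors

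Picard-Weibel et al. (2025) doubt that PAC-Bayes can explain generalisation in deep learning, because natural priors give very little mass to good predictors. Our results distinguish two of their examples.

If the prior assigns one of $c$ labels uniformly and independently to each training input, the risk prior is $\beta_{1-1/c}$. By Proposition 1, no bound in the sense of Definition 1 then promises better than chance. Here their conclusion extends to bounds of arbitrary form.

In their cluster model, the prior labels each of $M$ equally sized clusters at random, and the risk prior is the law of $\mathrm{Bin}(M,1-1/c)/M$. Perfect predictors have mass $c^{-M}$, but no mass lies in $(0,1/M)$. Hence $E_G=\Phi_G(0)\ge nG$ for $G<1/M$. If $M<n/(\tau+\log n+1)$, Corollary 1 gives the guarantee $(\tau+\log n+2)/n$, whatever the value of $c$. Small prior mass is therefore not an obstacle in itself. The obstacle is a mass that grows, at every risk level below the target, as fast as it would under pure noise.

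## 7 Conclusion

For bounded losses and i.i.d. data, we have characterised the risk priors that support a stable guarantee from some PAC-Bayes bound, and identified the best such guarantee in the large-sample limit.

The necessary condition is local: it does not exclude an exceptional guarantee at an isolated risk prior. We do not know whether $\tau$ can be reduced to $O(\log(n/\delta))$. Its constant has not been optimised, and $B_\star$ is of no numerical use at sample sizes such as that of MNIST. Finally, evaluating $B_\star$ requires a ratio of prior masses, and we have not addressed its estimation.

## A Proofs

### A.1 Proof of Theorem 2

We group predictors by population risk, as in Haussler et al. (1996) and Langford and McAllester (2004). Within a group, we hide a random part of the sample. Predictors that overfit the whole sample also overfit the visible part. Most of those that overfit the visible part behave normally on the hidden part, and so have an intermediate empirical risk. Averaging over the hidden set then recovers the exact binomial exponent.

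Sample splitting is a standard way to build priors (Ambroladze et al., 2006), although here it occurs only in the proof. The conclusion is also reminiscent of the monotonicity in temperature of the normalised free energy of directed polymers (Comets and Yoshida, 2006).

Set $L=\log(n^4/\delta)\ge11$ and $\varepsilon=e^{-L}$. Fix $p\in\mathcal G$. Let $\mu$ be the restriction of $\pi_{\rm p}$ to $\{p\le\tilde R<p+1/n\}$, with the value $\tilde R=1$ included when $p=(n-1)/n$. This measure does not depend on the sample. Write $\Phi=\Phi_p$ and $\sigma^2=np(1-p)$. For integers $0\le k<np$, define
$$
r_k=\frac{k+1/2}n,\qquad \Delta_k=n(p-r_k),\qquad V_k=1+\frac{\sigma^2}{\Delta_k},
$$
$$
C_k=\{\gamma:k\le nR(\gamma)<k+1\},\qquad v_k=\mu\big[e^{\Phi(R)}\mathbf 1_{C_k}\big].
$$
Call a pair of integers $0\le k<m\le np$ *distant* if $m-k\ge210\,LV_k$.

**Lemma 2.** *If $(k,m)$ is distant, then with probability at least $1-11\varepsilon$,*
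$$
v_k\le4e\,\varepsilon^{-2}\sum_{(k+m)/2\le j<m}v_j .
$$

*Proof.* Write $d=m-k$, $r=r_k$, $\Delta=\Delta_k$ and $V=V_k$. Then $d\ge2310$ and $d-\frac12\le\Delta\le n$, so $h=3d/(4\Delta)$ lies in $(0,1)$. Put each index of $[n]=\{1,\dots,n\}$ in a set $J$ with probability $h$, independently of the other indices and of $s$. Let $I=[n]\setminus J$.

Consider a sum of independent variables, each with range of length at most $1$, and with total variance at most $dV$. By Bernstein's inequality, it deviates from its mean by more than $d/10$ with probability at most
$$
2\exp\Big(-\frac{d^2/100}{2(dV+d/30)}\Big)\le2e^{-d/(210V)}\le2\varepsilon. \tag{5}
$$
We also note that $d/10+1\le d/9$.

For $y\in(0,1)$ and $u\in[0,1]$, let $f_y(u)=(y/p)^u\big((1-y)/(1-p)\big)^{1-u}$. With $\ell_i=\ell(\gamma,z_i)$, we have
$$
\prod_{i=1}^nf_y(\ell_i)=\exp\big(\Phi(R)-n\,\mathrm{kl}(R,y)\big). \tag{6}
$$
For $T\subseteq[n]$, define the functions $W_T=\prod_{i\in T}f_r(\ell_i)$ and $X_T=\sum_{i\in T}(p-\ell_i)$ on $\Gamma$. Let
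$$
A=\big\{\gamma:|X_I-(\Delta-\tfrac34d)|\le d/9\big\},\qquad C=\bigcup_{(k+m)/2\le j<m}C_j .
$$
We compare in turn the five quantities
$$
Y_0=\mu[W_{[n]}\mathbf 1_{C_k}],\quad Y_1=\mu[W_{[n]}\mathbf 1_A],\quad Y_2=\mu[W_I\mathbf 1_A],\quad Y_3=\mu[W_I\mathbf 1_C],\quad Y_4=\mu[e^{\Phi(R)}\mathbf 1_C].
$$
On $C_k$, we have $n\,\mathrm{kl}(R,r)\le n(R-r)^2/(r(1-r))\le1$, because $|R-r|\le\frac1{2n}$ and $r(1-r)\ge\frac1{4n}$. So (6) gives $v_k\le eY_0$.

*Step 1: $Y_0\le2Y_1$, except with probability $4\varepsilon$.* Condition on $s$ and fix $\gamma\in C_k$, so that $|X_{[n]}-\Delta|\le\frac12$. The mean of $X_I$ is $(1-h)X_{[n]}$, which is within $\frac12$ of $\Delta-\frac34d$. By convexity, $(p-u)^2\le p(1-p)+(2p-1)(p-u)$ for $u\in[0,1]$. Hence the variance of $X_I$ is at most
$$
h\sum_i(p-\ell_i)^2\le h\big(\sigma^2+\Delta+\tfrac12\big)\le dV .
$$
By (5), $\gamma\notin A$ with probability at most $2\varepsilon$. So $\mu[W_{[n]}\mathbf 1_{C_k\setminus A}]$ has conditional mean at most $2\varepsilon Y_0$. By Markov's inequality, it exceeds $Y_0/2$ with probability at most $4\varepsilon$.

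*Step 2: $Y_1\le Y_2/\varepsilon$, except with probability $\varepsilon$.* Condition on $I$ and $(z_i)_{i\in I}$. This fixes $A$ and $W_I$, while $(z_i)_{i\in J}$ remain i.i.d. Since $f_r$ is convex, $r<p$, and $\tilde R\ge p$ holds $\mu$-almost everywhere, for $i\in J$ we have
$$
\mathbb E f_r(\ell_i)\le\tilde R\,\frac rp+(1-\tilde R)\frac{1-r}{1-p}\le1 .
$$
Thus $Y_1$ has conditional mean at most $Y_2$, and Markov's inequality applies.

*Step 3: $Y_2\le2Y_3$, except with probability $5\varepsilon$.* By the multiplicative Chernoff bound, $|J|>\frac43nh=nd/\Delta$ has probability at most $e^{-nh/27}\le e^{-d/36}\le\varepsilon$. Condition as in Step 2, and assume that $|J|\le nd/\Delta$.

If $p\le\tilde R(\gamma)\le p+1/n$, then $X_J$ has mean in $[-1,0]$ and variance at most
$$
|J|\,\tilde R(1-\tilde R)\le d(\sigma^2+1)/\Delta\le dV .
$$
By (5), $|X_J|>d/9$ with probability at most $2\varepsilon$. As in Step 1, it follows that
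$$
\mu\big[W_I\mathbf 1_A\mathbf 1\{|X_J|\le d/9\}\big]\ge Y_2/2,
$$
except with probability $4\varepsilon$. Finally, if $\gamma\in A$ and $|X_J|\le d/9$, then
$$
nR=k+\tfrac12+\Delta-X_I-X_J\in\Big[k+\tfrac12+\tfrac{19}{36}d,\ k+\tfrac12+\tfrac{35}{36}d\Big].
$$
As $d>18$, this gives $k+d/2\le\lfloor nR\rfloor<m$, that is, $\gamma\in C$.

*Step 4: $Y_3\le Y_4/\varepsilon$, except with probability $\varepsilon$.* Condition on $s$, which fixes $C$. The map $y\mapsto f_y(u)$ is concave, being a weighted geometric mean of affine functions, and $f_p\equiv1$. With $y=hp+(1-h)r$, identity (6) therefore gives
$$
\mathbb E[W_I\mid s]=\prod_{i=1}^n\big(hf_p(\ell_i)+(1-h)f_r(\ell_i)\big)\le\prod_{i=1}^nf_y(\ell_i)\le e^{\Phi(R)} .
$$
So $Y_3$ has conditional mean at most $Y_4$, and Markov's inequality applies.

Together, the four steps show that $v_k\le4e\,\varepsilon^{-2}Y_4$ with probability at least $1-11\varepsilon$ over $(s,J)$. This inequality involves only $s$, so the lemma follows. ∎

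**Lemma 3.** *If $0\le k<m\le np$ and $(k,m)$ is not distant, then $\Phi(k/n)-\Phi(m/n)\le(840L+3)\log n$.*

*Proof.* Let $r=r_k$ and $u=p/r\in(1,2n]$, and put
$$
\lambda=\operatorname{logit}p-\operatorname{logit}r=\log u+\log\frac{1-r}{1-p}\le\log(2n)+\log n .
$$
The inequalities $\frac{u\log u}{u-1}\le1+\log u$ and $\log\frac{1-r}{1-p}\le\frac{p-r}{1-p}$ give
$$
\frac{\lambda\sigma^2}{\Delta_k}=\frac{\lambda p(1-p)}{p-r}\le(1-p)(1+\log u)+p\le1+\log(2n).
$$
Hence $\lambda V_k\le3\log n+1+2\log2\le4\log n$. By (1),
$$
\Phi(r)-\Phi(m/n)\le\lambda(m-k)\le210L\lambda V_k\le840L\log n.
$$
It remains to add $\Phi(k/n)-\Phi(r)\le3\log n$, which holds by (2). ∎

We can now prove the theorem. There are at most $n^3$ triples $(p,k,m)$, and $11n^3\varepsilon\le\delta$. So, with probability at least $1-\delta$, the conclusion of Lemma 2 holds for every $p\in\mathcal G$ and every distant pair. We work on this event.

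Fix $p\in\mathcal G$ and $x\in[0,p]$. Let $m=\lfloor nx\rfloor$, and take $0\le k<m$. If $(k,m)$ is distant, there is a $j$ with $1\le m-j\le(m-k)/2$ and
$$
v_k\le4en\,\varepsilon^{-2}v_j\le e^{3L}v_j.
$$
After at most $\log_2n$ such moves, we reach some $j<m$ for which $(j,m)$ is not distant and $v_k\le e^{5L\log n}v_j$. Since $C_j\subseteq\{R\le x\}$, Lemma 3 and (2) yield
$$
v_k\le e^{5L\log n+\Phi(j/n)}\mu(R\le x)\le e^{(845L+6)\log n+\Phi(x)}\mu(R\le x).
$$
By (2), the integral of $e^{\Phi(R)}$ over $\{m\le nR\le nx\}$ obeys the same bound. Adding these $m+1\le n$ pieces, and using $(845L+7)\log n\le\tau$, we get
$$
\mu\big[e^{\Phi_p(R)-\Phi_p(x)}\mathbf 1\{R\le x\}\big]\le e^\tau\mu(R\le x). \tag{7}
$$

Finally, let $G\in\mathcal G$ and $x\le G$. For $p\ge G$, (1) shows that $\Phi_G(R)-\Phi_G(x)\le\Phi_p(R)-\Phi_p(x)$ on $\{R\le x\}$. Summing (7) over $p\in\mathcal G$ with $p\ge G$ completes the proof. ∎

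### A.2 Proof of Theorem 3

Independent predictors are the customary device for lower bounds of this type (see Langford and McAllester, 2004). We use one family for each risk level, large enough to reach that level, and weight the families according to $\rho$.

Write $F=F_\rho$, $E=E_G(\rho)$ and $g=nG\le n-1$. For $k=0,\dots,g$, set
$$
\varphi_k=\Phi_G(k/n),\qquad q_k=\rho\big((\tfrac{k-1}n,\tfrac kn]\big),\qquad N_k=\lceil n^2e^{\varphi_k}\rceil\le2n^2e^{\varphi_k},
$$
so that $q_0=\rho(\{0\})$.

Let $\Gamma$ be the disjoint union of $\{(k,i):0\le k\le g,\ 1\le i\le N_k\}$ and the interval $(G,1]$. An observation is an array $z=(z_{k,i})$ of independent Bernoulli variables of mean $G$. The predictor $(k,i)$ has loss $z_{k,i}$, and the predictor $y\in(G,1]$ has constant loss $y$. Thus $\tilde R\ge G$ everywhere.

Let $\omega$ give mass $q_k$ to each $(k,i)$ and agree with $\rho$ on $(G,1]$. Then $1\le\omega(\Gamma)<\infty$, and we take $\pi_{\rm p}=\omega/\omega(\Gamma)$.

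Let $T_k(j)$ be the number of indices $i$ with $nR(k,i)\le j$. We claim that, with probability at least $1-1/n$,
$$
T_k(k)\ge1\quad\text{and}\quad T_k(j)\le n^6e^{\varphi_k-\varphi_j}\qquad\text{for all }0\le j,k\le g. \tag{8}
$$
By (3) and independence, each inequality of the first kind fails with probability at most $e^{-n^2/(n+1)}\le e^{1-n}$. By (3) and Markov's inequality, each of the second kind fails with probability at most $2n^{-4}$. The total is at most $ne^{1-n}+2n^{-2}\le1/n$.

Assume (8), and let $H(y)=\omega(R\le y)$. We show that
$$
F(y)\le H(y^{+t})\quad\text{and}\quad H(y)\le e^tF(y^{+t})\qquad\text{for all }y\in[0,1]. \tag{9}
$$

*First inequality.* If $y\le G$, let $j=\lceil ny\rceil\le g$. Then $j/n\le y^{+t}$ by (2), and $H(j/n)\ge\sum_{k\le j}q_k\ge F(y)$ by (8). If $y>G$, then $H(y)\ge\sum_kq_k+\rho((G,y])=F(y)$.

*Second inequality.* By Definition 2,
$$
q_ke^{\varphi_k}\le F(k/n)e^{\varphi_k}\le e^EF(k'/n)e^{\varphi_{k'}}\qquad(k\le k'\le g). \tag{10}
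$$
Let $y\le G$ and $j=\lfloor ny\rfloor$. Let $k'\le g$ be the largest index with $\varphi_{k'}\ge\varphi_j-6\log n$. Then $k'\ge j$, so $\varphi_{k'}\le\varphi_j$. Also $\varphi_{k'}\ge\Phi_G(y)-t$, so $k'/n\le y^{+t}$. For $k>k'$, (8) forces the integer $T_k(j)$ to vanish. Hence (8) and (10) give
$$
H(y)=\sum_{k\le k'}q_kT_k(j)\le n^7e^EF(k'/n)\,e^{\varphi_{k'}-\varphi_j}\le e^tF(y^{+t}).
$$
For $y>G$, we use (10) with $k'=g$ to get
$$
H(y)\le\sum_kq_kN_k+\rho((G,y])\le2n^3e^EF(G)+\rho((G,y])\le e^tF(y).
$$

This proves (9). In particular, $1\le\omega(\Gamma)=H(1)\le e^t$. The risk prior has distribution function $H/\omega(\Gamma)$, so (9) places it in $\mathcal N_{G,t}(\rho)$. ∎

### A.3 Proof of Theorem 4

Write $G_\star=G_\star(S)\in[0,1)$. For $G\in(0,1)$, let $U_G=S+\mathrm{kl}(\cdot,G)$. We first show that
$$
G\le G_\star\iff U_G\text{ is non-decreasing on }(r_0,G). \tag{11}
$$
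The fraction that defines $G_\star$ has logit equal to $\operatorname{logit}y+S'(y)$, and so it is at least $y$. Hence $G\le G_\star$ exactly when
$$
S'(y)\ge\operatorname{logit}G-\operatorname{logit}y\quad\text{for almost every }y\in(r_0,G).
$$
If $U_G$ is non-decreasing, this follows by differentiation. The converse follows from (1) and the inequality $S(x)-S(r)\ge\int_r^xS'$, which holds for every non-decreasing function.

*Part 1.* Let $G\in(G_\star,1)$. By (11), there are $r_0<r<x<G$ with $U_G(r)>U_G(x)$. By right-continuity, we may take both to be continuity points of $S$. For large $n$, the level $G_n=\lceil nG\rceil/n$ belongs to $\mathcal G$, and
$$
E_{G_n}(\rho_n)\ge n\big(U_G(r)-U_G(x)+o(1)\big).
$$
Since $\tau=o(n)$, Corollary 1 gives $\limsup_nB_\star^{\min}(\rho_n)\le G$. Now let $G\downarrow G_\star$.

*Part 2.* Let $\bar\rho_n$ have distribution function $e^{nS}$. If $G_\star=0$, take $\rho_n=\bar\rho_n$. Losses that do not depend on $z$ realise this risk prior surely, so Lemma 1 gives $B_n^{\min}(\rho_n)\ge0$.

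Otherwise, $G_n=\lfloor nG_\star\rfloor/n$ belongs to $\mathcal G$ for large $n$. By (11), $U_{G_n}$ is non-decreasing on $(r_0,G_n)$. This extends to $[0,G_n]$, because $S$ is non-decreasing, right-continuous, and equal to $-\infty$ below $r_0$. Thus $E_{G_n}(\bar\rho_n)=0$. With $t=7\log n$, Theorem 1 provides $\rho_n\in\mathcal N_{G_n,t}(\bar\rho_n)$ such that $B_n^{\min}(\rho_n)\ge G_n$.

Let $\eta_n=\sqrt{t/(2n)}$. By (4), for each $y\in(0,1)$ and all large $n$,
$$
S(y-\eta_n)-\frac tn\le\frac1n\log F_{\rho_n}(y)\le S(y+\eta_n)+\frac tn .
$$
So $(\rho_n)$ has profile $S$. ∎

### A.4 Proof of Proposition 1

Let $N=2n^2$. Take $\Gamma=[0,1)^N$ and $\mathcal Z=\{1,\dots,N\}\times[0,1)$, both with the uniform law, and set
$$
\ell(\gamma,(j,u))=\mathbf 1\{(\gamma_j+u)\bmod1<p\}.
$$
Every predictor has population risk $p$. With probability at least $3/4$, the $n$ sampled indices $j$ are distinct. The $n$ losses are then independent Bernoulli variables of mean $p$ under the prior, so the risk prior is exactly $\beta_p$. Lemma 1 gives $B^{\min}(\beta_p)\ge p$.

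For the second claim, suppose that $F_\rho(r)\le n^{-5}e^{t-\Phi_G(r)}$ for all $r\le G$. Let $\rho'$ be the mixture with weight $e^{-t}$ on $\rho$ and the remaining weight on the point $1$. Then $\rho'\in\mathcal N_{G,t}(\rho)$. For $y\le G$, (2) and (3) give
$$
F_{\rho'}(y)\le n^{-5}e^{-\Phi_G(y)}\le n^{-2}e^{-\Phi_G(\lfloor ny\rfloor/n)}\le F_{\beta_G}(y).
$$
For $G<y<1$, we have $F_{\rho'}(y)\le e^{-t}\le1/(n+1)\le F_{\beta_G}(y)$. Hence $\beta_G\le_{\rm stoch}\rho'$, and monotonicity gives $B^{\min}(\rho')\ge G$, a contradiction. ∎
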